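# Sliding-Window Monotone Submodular Maximization under a Fixed Number of Knapsacks: The Optimal Small-Memory Ratio for Small Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study monotone submodular maximization under $d$ knapsack constraints (SMDK) over the last $W$ elements of a stream. If no element uses more than a fraction $\delta<1$ of any budget, the KnapWindow framework approaches the ratio $\frac{1-\delta}{1+d}$. For fixed $d,\delta,\varepsilon$, we give a deterministic algorithm with ratio at least $\beta(1-\delta)d^{-\delta}-\varepsilon$, where $\beta$ is an absolute constant and $0.465\le\beta<0.48$. Given bounds on the costs and singleton values, its memory and oracle calls per arrival do not depend on $W$, although the hidden constants are very large. Two lower bounds hold for algorithms that query and output only stored elements. For $d\ge2$, exceeding $\beta$ by a constant requires $\Omega(\sqrt W)$ stored elements, so our ratio is optimal as $\delta\to0$. If $1/\delta$ is not an integer and some costs may be zero, the best ratio with $o(W)$ stored elements is $\Theta(d^{-1/\lceil1/\delta\rceil})$.**

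***Index Terms*—Submodular maximization; knapsack constraints; sliding window; approximation algorithm; space lower bound**

## I. INTRODUCTION

A useful summary of a data stream describes recent data and respects several budgets at once. Wang, Li and Tan [1] model this task as SMDK over a sliding window. Their KnapWindow framework has ratio $\frac{1-\lambda-\delta}{1+d}$, where $\lambda$ is an accuracy parameter and $\delta$ bounds the normalized costs. This result and later work leave two gaps.

First, the ratio is of order $1/d$ however small the costs are. The same holds for the append-only ratio $\frac1{1+2d}-\varepsilon$ of [3]. Tight append-only results are known for one constraint. The ratio $1/2$ is optimal under a cardinality bound [4], [5], and Hajiaghayi, Mittal and Monemizadeh [6] recently reached $1/2-\varepsilon$ for one knapsack. For linear objectives and arbitrary costs, Ganguly and Sohler [7] approximate the optimal value within $O(\sqrt d)$ and prove a related space lower bound.

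Second, saving memory has cost a further factor. KnapWindow rereads the oldest active elements, so it needs access to the window. Its small-space successor [2] has ratio about $\frac1{2+2d}$. Even under a cardinality bound, the best small-space ratio we know of for general functions is the $1/3-\varepsilon$ of Epasto et al. [9]; see also [8]. These algorithms prune checkpoints in the manner of smooth histograms [10].

**Our Contribution.** Let $k=\lceil1/\delta\rceil$. We define a constant $\beta$ by an extremal problem and prove the following for fixed $d,\delta,\varepsilon$, in the model of Section II.

- RamseyWindow attains the ratio $\beta(1-\frac1k)d^{-1/k}-\varepsilon\ge\beta(1-\delta)d^{-\delta}-\varepsilon$ with memory independent of $W$ (Theorem 3). If all costs are bounded below, as in [1], the factor $d^{-1/k}$ disappears, at the price of a worse dependence on that bound. Under a cardinality bound the ratio is $\beta-\varepsilon$.
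- For $d\ge2$, no algorithm with $o(\sqrt W)$ memory beats $\beta$ by a constant (Theorem 5). With memory of order $\sqrt W$, we can replace $\beta$ by $1/2$ (Theorem 4).
- If $1/\delta$ is not an integer and zero costs are allowed, the factor $d^{-1/k}$ is necessary for $o(W)$ memory, up to an absolute constant (Theorem 6).
- $0.465\le\beta<0.48$ (Theorem 7).

The algorithm combines threshold selection [4], Blackwell's approachability argument [11], and a pruning rule based on Ramsey's theorem. Ramsey's theorem is also used in the append-only result of [6]. As in that work, the constants are far too large for practice, so we evaluate the framework by lower bounds rather than experiments.

## II. PROBLEM FORMULATION

**Streams and Constraints.** Elements $v_1,v_2,\dots$ arrive in adversarial order, and $A_t$ consists of the last $\min\{t,W\}$ elements at time $t$. The utility $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$. Nonzero singleton values lie in $[1,\sigma]$.

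Each element has a cost vector $c(v)\in[0,\delta]^d$ with $\delta<1$ and $\max_jc_j(v)\ge\gamma>0$. This is weaker than the assumption of [1] that every coordinate is at least $\gamma$. The bounds $\sigma,\gamma,\delta$ are known. Vector inequalities are coordinatewise. A set $S$ is *feasible* if $c(S)\le1$, and $\mathrm{OPT}_t$ is the largest value of a feasible subset of $A_t$.

**Memory.** As in [12], memory is the number of stored elements. An algorithm may query $f$ on sets consisting of stored elements and the arriving one. It outputs only stored active elements. It may store expired elements, as smooth-histogram algorithms do. Our lower bounds permit randomization, unlimited computation and unlimited auxiliary memory.

**Definition 1 (Template).** *Let $X,Y$ be disjoint countably infinite sets, and let $a,b$ be two further points. A template of order $r\ge1$ is a monotone submodular function $\varphi$ from the finite subsets of $X\cup Y\cup\{a,b\}$ to $[0,1]$, with $\varphi(\emptyset)=0$. Its value on $S$, written $\varphi(i,j,T)$, depends only on $i=|S\cap X|$, $j=|S\cap Y|$ and $T=S\cap\{a,b\}$. For some function $g$ it satisfies*
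$$\varphi(i,j,\emptyset)=g(i+j),\tag{1}$$
$$\varphi(i,0,\{a\})-g(i)\le r\,\big(g(i+1)-g(i)\big).\tag{2}$$
*Put $\mathrm{val}(\varphi)=\frac12\big(g(r)+\varphi(0,r,\{b\})\big)$ and $\mathrm{opt}(\varphi)=\varphi(0,0,\{a,b\})$. Then $\beta$ is the infimum of $\mathrm{val}/\mathrm{opt}$ over templates of all orders with $\mathrm{opt}>0$.*

The points $a$ and $b$ represent the older and newer parts of an optimal solution. The sets $X$ and $Y$ represent expired and active substitutes for a $1/r$ share of $a$. The template $\varphi(S)=\mathbf 1[b\in S]$ shows that $\beta\le1/2$.

## III. THE RAMSEYWINDOW FRAMEWORK

**Overview.** We first cut elements into tokens of tiny cost. An append-only routine, VectorSieve, finds a substitute for an unknown solution with respect to several objectives at once. RamseyWindow runs this routine between checkpoints. It deletes checkpoints only from the middle of a long sequence on which all runs behave alike.

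**Scaling and Tokens.** Fix $\zeta\in(0,1)$. For each power of two $\Lambda\in[1,2d\sigma/\gamma]$, we run a copy of the algorithm on $\min\{f,\Lambda\}/\Lambda$. A feasible set $O$ has at most $d/\gamma$ elements. So if $f(O)>0$, some copy has $\Lambda/2<f(O)\le\Lambda$. We may therefore assume $f\le1$ and aim for additive error $\zeta/2$.

Let $\delta_1=\zeta^3/(200d)$. An element is *big* if one of its costs exceeds $\delta_1$. Its *type* is its cost vector rounded up to multiples of $\zeta\delta_1/(3d)$. We define extended costs $\hat c(v)\in[0,1]^D$ by adding one coordinate for each type. A big element costs $\delta_1/d$ in the coordinate of its type and zero elsewhere. Other elements keep their original costs. A feasible set $O$ has at most $d/\delta_1$ big elements, so $\hat c(O)\le1$.

Let $\xi<\delta_1/d$ be the reciprocal of an integer, to be fixed below. If $\|\hat c(v)\|_\infty\le\xi$, then $v$ becomes one *sure* token, which costs $\hat c(v)$ and always produces $v$. Otherwise $v$ is *split* into $1/\xi$ tokens. Each of these costs $\xi\hat c(v)$ and independently produces $v$ with probability $\xi$.

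Let $F(Z)$ be the expected value under $f$ of the elements produced by $Z$. We allow $Z$ to contain elements too, which produce themselves. The function $F$ is monotone and submodular. A *rounding* of a token set $Z$ consists of all elements with a sure token in $Z$ and some of the split elements with a token in $Z$. The next lemma uses the separation of big elements from [13] and pipage rounding [14].

**Lemma 1.** *There is $\zeta'>0$, depending only on $d$ and $\zeta$, with the following property. If $O$ is feasible and $\hat c(Z)\le\hat c(O)+\zeta'$, then some rounding $S$ of $Z$ satisfies $c(S)\le c(O)+\zeta$ and $f(S)\ge F(Z)-\zeta/4$.*

*Proof.* Take $\zeta'=\zeta\delta_1/(8dD)$. Let $x_v$ be the fraction of the tokens of $v$ that lie in $Z$. Choosing each $v$ independently with probability $x_v$ gives expected value at least $F(Z)$.

Within each type, $\sum x_v$ exceeds the number of elements of $O$ by at most $\zeta'd/\delta_1$. Removing these excesses loses at most $\zeta/8$, because $f\le1$. The expected value is convex along transfers of probability between two elements. We can therefore make all but one probability in each type integral without loss, and round the last one up. No type then has more elements than it has in $O$. Hence the chosen big elements cost at most $\zeta/3$ more than those of $O$.

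Choose the remaining elements independently. In each knapsack their load has variance at most $2\delta_1$, and its mean exceeds the corresponding load of $O$ by at most $\zeta'$. By Chebyshev's inequality, some load exceeds its mean by $\zeta/3$ with probability at most $18d\delta_1/\zeta^2<\zeta/8$. Some outcome outside this event has value at least $F(Z)-\zeta/4$. ∎

**The VectorSieve Algorithm** receives an integer $q\ge1$, an accuracy $\eta\in(0,1)$, and *bases* $B_1,\dots,B_J$. The bases are sets of tokens that arrived before the run starts. Put $L=3q(J+D)$, and choose an integer $1/\kappa$ with $16\kappa(L+1)\le\eta^2$. Put $\theta=\kappa^2/(J+D)$. We require $\xi\le\kappa\theta/D$.

The algorithm grows a tree in which every node holds a *bundle* of tokens. At a given node, let $S$ be the current union of the bundles on its root path, including its own. The node assigns to an arriving token $u$ the vector
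$$x(u)=\Big(\big(\min\{\theta,F(u\mid B_i\cup S)\}\big)_{i\le J},\ -\hat c(u)\Big).$$
Note that $\|x(u)\|_1\le\kappa^2$.

> **Algorithm 1** VectorSieve
> 1. Start with a closed root whose bundle is empty.
> 2. Every closed node of depth at most $L/\kappa^2$ has one child for each $\lambda\in\{\kappa,2\kappa,\dots,1\}^{J+D}$. These children open when their parent closes and read only later tokens.
> 3. An open node adds $u$ to its bundle if $\langle\lambda,x(u)\rangle\ge0$.
> 4. A node closes once the sum of $\|x(u)\|_1$ over its bundle reaches $\kappa^2$.
> 5. The *candidates* are all unions of bundles, open or closed.

We index candidates by sets of nodes of the full tree, treating unopened bundles as empty. The number of indices is a constant. Every token has a cost coordinate of at least $\min\{\gamma,\xi^2\}$, and every split token has one of at least $\xi^2$. Thus a run stores $O(1/\gamma)$ tokens, of which $O(1)$ are split.

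**Theorem 1.** *Let $O$ be a set of elements read by VectorSieve, with $\hat c(O)\le1$. Some candidate $Z$ satisfies*
$$\hat c(Z)\le\frac{\hat c(O)}q+\eta,\qquad F(Z\mid B_i)\ge\frac{F(O\mid B_i)}{q+1}-\eta\quad\text{for all }i.$$

*Proof.* We walk down from the root and *settle* the tokens of $O$. Unsettled tokens will always arrive after the current node has closed. We also maintain a vector $y$, initially zero, and write $y^-=\max\{-y,0\}$.

In each step, choose $\lambda$ within $\kappa$ of $y^-/\|y^-\|_\infty$ in every coordinate. If $y^-=0$, choose any $\lambda$. Consider the child labelled $\lambda$ and the vectors $x(u)$ that it computes.

- *Stay.* Suppose the unsettled tokens rejected by the child have total $\ell_1$ norm at least $\kappa$. Settle a minimal set $U$ of them with this property, and put $z=-\sum_Ux(u)$. Mark the child's bundle and remain at the current node.
- *Move.* Otherwise, settle the set $U$ of all unsettled tokens that the child has read. Put $z=q\sum_{\rm bundle}x(u)-\sum_Ux(u)$ and move to the child. Stop if the child is still open.

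In both cases add $z$ to $y$. The acceptance rule and $q\ge1$ give $\langle\lambda,z\rangle\ge0$.

Call the sum of the $\ell_1$ norms of the terms of $z$ the *size* of the step. It is at most $\kappa+2(q+1)\kappa^2\le2\kappa$. If $\|y^-\|_\infty\le1$, then $\langle y^-,z\rangle\ge-\kappa\|z\|_1$, and hence
$$\|(y+z)^-\|_2^2\le\|y^--z\|_2^2\le\|y^-\|_2^2+4\kappa\|z\|_1.\tag{3}$$

Whenever $\|y^-\|_\infty\le1$, the steps so far have total size at most $L$. Indeed, in a value coordinate the bundle terms total at most $q$, since $F\le1$, so the settled terms total at most $q+1$. In a cost coordinate the settled terms total at most $1$, so the bundle terms total at most $2$. Induction with (3) now gives $\|y^-\|_2^2\le4\kappa(L+1)\le\eta^2/4$ after every step.

It follows that there are at most $L/\kappa$ stays and at most $L/\kappa^2$ moves to closed nodes. So the required child always exists, and the walk stops with all tokens settled.

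Let $S$ be the union of the bundles on the final path, and let $Z$ be $S$ together with the marked bundles. The marked bundles cost at most $2\kappa^2L/\kappa\le\eta/2$. The cost coordinates of $y\ge-\eta/2$ give $q\hat c(S)\le\hat c(O)+\eta/2$. This proves the cost bound.

We claim that, for each $o\in O$, the settled values $x_i(u)$ of its tokens sum to at least $F(o\mid B_i\cup Z)$. A split token has marginal value at most $\xi\le\theta$, so it is not truncated and contributes at least $\xi F(o\mid B_i\cup Z)$. For an untruncated sure token, the claim follows from submodularity. A truncated sure token has $\langle\lambda,x(u)\rangle\ge\kappa\theta-D\xi\ge0$. It therefore lies in $Z$, and $F(o\mid B_i\cup Z)=0$.

The value coordinates of $y\ge-\eta/2$ now give
$$qF(Z\mid B_i)\ge F(O\mid B_i\cup Z)-\eta/2\ge F(O\mid B_i)-F(Z\mid B_i)-\eta/2.\qquad∎$$

**The RamseyWindow Framework** needs a finite, approximate form of Definition 1.

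**Lemma 2.** *For every $r$ there are $n\ge r$ and $\eta>0$ with the following property. Let $|X|=|Y|=n$, and let $\varphi:2^{X\cup Y\cup\{a,b\}}\to[0,1]$ be monotone and submodular with $\varphi(\emptyset)=0$. Suppose some $[0,1]$-valued function $g$ satisfies*

- *$|\varphi(S)-g(|S|)|\le\eta$ for all $S\subseteq X\cup Y$;*
- *$\varphi(a\mid S)\le r\big(g(|S|+1)-g(|S|)+3\eta\big)$ for all $S\subseteq X$.*

*Then some $Y'\subseteq Y$ of size $r$ satisfies*
$$\tfrac12\big(\varphi(Y')+\varphi(Y'\cup\{b\})\big)\ge\beta\,\varphi(\{a,b\})-\zeta/8.$$

*Proof.* Otherwise there are counterexamples with $\eta=1/n$ for all $n\ge r$. Average each one over the permutations of $X$ and of $Y$. This preserves the hypotheses and the failure of the conclusion. Along a diagonal subsequence, all values $\varphi(i,j,T)$ and $g(i)$ converge. The limit is a template with $\mathrm{val}\le\beta\cdot\mathrm{opt}-\zeta/8$, a contradiction. ∎

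We use Ramsey's theorem in the following form. Given $m$, $h$ and a finite set of colours, every colouring of the subsets of size at most $m$ of a sufficiently large set has a *homogeneous* set of size $h$. In such a set, the colour of each coloured subset depends only on its size.

Choose the parameters in this order.

1. Take $r$ with $1/(r-1)\le\zeta'/2$.
2. Take $n,\eta$ from Lemma 2, and decrease $\eta$ so that $(2r+1)\eta\le\zeta'/2$.
3. Take $N$ such that every colouring of the subsets of $[N]$ by multiples of $\eta$ in $[0,1]$ has a homogeneous set of size $2n+1$.
4. Take $\xi$ small enough for Algorithm 1 with $q\in\{1,r-1\}$ and every $J\le2^N$.

The framework maintains a set of times called *checkpoints*. Consider a tuple $\tau=(\tau_0<\dots<\tau_m)$ of checkpoints with $m\le N$, and a sequence $\pi=(\pi_1,\dots,\pi_m)$ of candidate indices. We define *batches* $Z_1,\dots,Z_m$ recursively, writing $Z_I=\bigcup_{i\in I}Z_i$. The batch $Z_i$ is candidate $\pi_i$ of the run on $(\tau_{i-1},\tau_i]$ with $q=r-1$ and bases $(Z_I)_{I\subseteq[i-1]}$.

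The *colour* of $\tau$ lists all values $F(Z_I)$ and $\hat c(Z_i)$, for every $\pi$, rounded down to multiples of $\eta$. The number of colours depends only on $d$ and $\zeta$. So there is a constant $M$ such that any $M$ checkpoints contain a homogeneous set of size $2N+2$.

A *completion* of $\tau$ is a run with $q=1$ and a single base $Z_I$, started just after $\tau_m$. We keep one for each $\pi$ and $I$, including the case $m=0$.

> **Algorithm 2** RamseyWindow, at time $t=0,1,2,\dots$
> 1. If $t>0$, give the tokens of $v_t$ to all runs.
> 2. Make $t$ a checkpoint. For all tuples ending at $t$, record their batches and start their completions. If $m<N$, also start the runs that define their next batches.
> 3. If there are $M$ checkpoints, find a homogeneous set $y_0<\dots<y_{2N+1}$. Attach to the gap $(y_N,y_{N+2})$ its own running copies of all completions of tuples from this set, with their bases.
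> 4. In that case, delete all checkpoints strictly inside the gap and the data of all tuples that use them. Also delete the copies attached to earlier gaps inside it.
> 5. For every completion with base $B$ and every candidate $T$, list the roundings of $B\cup T$ that lie in $A_t$. Return the best feasible listed set.

**Theorem 2.** *Fix $d$ and $\zeta$. For every time $t$ and feasible $O\subseteq A_t$, some listed set $S$ satisfies*
$$c(S)\le c(O)+\zeta,\qquad f(S)\ge(\beta-\zeta)f(O).$$
*RamseyWindow is deterministic, stores $O(\gamma^{-1}\log(2\sigma/\gamma))$ elements, and makes $O(\log(2\sigma/\gamma))$ oracle calls per arrival.*

*Proof.* For each $\Lambda$ there are boundedly many checkpoints, gaps and runs. Every evaluated set contains $O(1)$ split tokens. So $F$ is computed exactly with $O(1)$ oracle calls, and each set has $O(1)$ roundings. This proves the resource bounds.

By Lemma 1, it remains to find a base $B$ and a candidate $T$, using only active elements, with
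$$\hat c(B\cup T)\le\hat c(O)+\zeta',\qquad F(B\cup T)\ge\beta f(O)-\zeta/4.\tag{4}$$

Let the window be $(w,t]$. If $w$ is a checkpoint, apply Theorem 1 to its completion with empty base and use $\beta\le1/2$. Otherwise $w$ lies inside a current gap $(y_N,y_{N+2})$, created from a homogeneous set $y_0<\dots<y_{2N+1}$. Let $O_1$ be the part of $O$ that arrived by time $y_{2N+1}$, and let $O_2=O\setminus O_1$.

*Step 1: substitutes for $O_1$.* We choose $\pi_1,\dots,\pi_N$ in turn for the tuple $(y_0,\dots,y_N)$. Suppose $\pi_1,\dots,\pi_{i-1}$ are chosen. The last interval of the tuple $(y_0,\dots,y_{i-1},y_{2N+1})$ contains $O_1$. Let $\pi_i$ be the index that Theorem 1 provides for $O_1$ on that interval. This tuple has the same colour as $(y_0,\dots,y_i)$, and the same first $i-1$ batches. Hence the batches of $(y_0,\dots,y_N)$ satisfy, for all $I\subseteq[i-1]$,
$$\hat c(Z_i)\le\frac{\hat c(O_1)}{r-1}+2\eta,\qquad F(Z_i\mid Z_I)\ge\frac{F(O_1\mid Z_I)}r-2\eta.\tag{5}$$

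*Step 2: symmetry.* By the choice of $N$, there are indices $i_1<\dots<i_{2n+1}$ such that, for every subset $I$ of them, the rounded value of $F(Z_I)$ depends only on $|I|$. Call it $g(|I|)$.

*Step 3: moving batches into the window.* Put $\ell=i_n$ and use the same $\pi$ on the tuple
$$\tau'=(y_0,\dots,y_\ell,\ y_{N+2+\ell},\dots,y_{2N+1}).$$
By homogeneity, its batches $Z'_i$ have the same rounded costs and union values as the $Z_i$. In particular, they satisfy the cost bound in (5). For $i\le\ell$ we have $Z'_i=Z_i$. For $i\ge\ell+2$, the batch $Z'_i$ arrived after $y_{N+2}$ and is therefore active.

Let $X=\{i_1,\dots,i_n\}$ and $Y=\{i_{n+2},\dots,i_{2n+1}\}$. Associate $Z'_i$ with $i$, $O_1$ with $a$, and $O_2$ with $b$. Let $\varphi(S)$ be the value under $F$ of the union of the sets associated with $S$. Step 2 gives the first hypothesis of Lemma 2. Inequality (5) with $i=i_{n+1}$ gives the second. Thus some union $B$ of $r$ active batches satisfies
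$$\tfrac12\big(F(B)+F(B\cup O_2)\big)\ge\beta f(O)-\zeta/8.$$

*Step 4: completion.* The gap holds the completion of $\tau'$ with base $B$, and this run has read $O_2$. By Theorem 1 it has a candidate $T$ with $\hat c(T)\le\hat c(O_2)+\eta$ and $F(T\mid B)\ge F(O_2\mid B)/2-\eta$. Consequently
$$F(B\cup T)\ge\beta f(O)-\zeta/8-\eta,\qquad \hat c(B\cup T)\le\hat c(O)+\tfrac1{r-1}+(2r+1)\eta.$$
These inequalities imply (4). ∎

We now remove the excess cost. The argument for part (a) is a weighted form of Alon's recolouring argument for hypergraphs with few edges [15].

**Theorem 3.** *Fix $d,\delta,\varepsilon$, and let $k=\lceil1/\delta\rceil$. For a suitable $\zeta$, RamseyWindow returns at every time a feasible set $S_t\subseteq A_t$, within the resource bounds of Theorem 2, such that:*

*(a) $f(S_t)\ge\big(\beta(1-\frac1k)d^{-1/k}-\varepsilon\big)\mathrm{OPT}_t$.*

*(b) If every cost coordinate is at least $\gamma$, then $f(S_t)\ge\big(\beta(1-\frac1k)-\varepsilon\big)\mathrm{OPT}_t$. Here the hidden constants also depend on $\gamma$.*

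*(c) If all costs are multiples of $1/K$ for a known integer $K$, then $f(S_t)\ge(\beta-\varepsilon)\mathrm{OPT}_t$. Here the hidden constants also depend on $K$.*

*Proof.* Let $O$ be optimal, with $f(O)>0$. Give each element of $O$ a weight equal to its marginal value in a fixed order, divided by $f(O)$. The weights sum to $1$. By submodularity, a subset of weight $\omega$ has value at least $\omega f(O)$.

Call a set *safe* if all its costs are at most $1-\zeta$. Theorem 2, applied to a safe set, yields a feasible set. Let $\alpha=(1-(k-1)\delta)/2>0$ and take $\zeta\le\alpha^2\varepsilon^3/d$. Then any $k-1$ elements form a safe set.

(a) Let $\omega$ be the largest weight of a safe subset of $O$. Sample each element of $O$ with probability $p=(1-\varepsilon)d^{-1/k}$. Each knapsack $j$ is of one of two kinds.

- At least $k$ elements of $O$ have $c_j\ge\zeta$. Fix $k$ of them. If all are sampled, remove the one of least weight, which weighs at most $\omega/(k-1)$. The load is then at most $1-\zeta$.
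- Fewer than $k$ elements have $c_j\ge\zeta$, so together they cost at most $1-2\alpha$. Even if we count all of them as sampled, the load has mean at most $1-2\alpha\varepsilon$ and variance at most $\zeta$. It exceeds $1-\zeta$ with probability at most $\zeta/(\alpha\varepsilon)^2\le\varepsilon/d$. In that event, discard the whole sample.

The result is always safe, so $\omega\ge p-dp^k\omega/(k-1)-\varepsilon$. Since $dp^k\le1$, we get $\omega\ge(1-\frac1k)d^{-1/k}-2\varepsilon$. Apply Theorem 2 and rescale $\varepsilon$.

(b) Take also $\zeta\le\gamma$. If $|O|<k$, then $O$ is safe. Otherwise, removing an element of least weight leaves a safe set of weight at least $1-1/k$.

(c) Take also $\zeta<1/K$. Then $c(S)\le1+\zeta$ implies $c(S)\le1$. ∎

For small $\varepsilon$, part (a) exceeds $\frac{1-\delta}{1+d}$ for every $\delta$ when $d\ge3$, and for $\delta<1/2$ when $d=2$. For a cardinality bound $K\ge2$, use (c) if $K\le1/\varepsilon$, and otherwise use (a) with $\delta=\varepsilon$. This gives the ratio $\beta-O(\varepsilon)$ with $O_\varepsilon(K\log(K\sigma))$ stored elements.

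**Theorem 4.** *With $O(\sqrt W\gamma^{-2}\log(2\sigma/\gamma))$ stored elements, the three ratios of Theorem 3 are attainable with $1/2$ in place of $\beta$.*

*Proof.* We use the backward pass of [9]. Buffer blocks of $\lceil\sqrt W\rceil$ elements. When a block is complete, run VectorSieve on it in reverse order, with $q=1$ and an empty base. The state changes only when a token is accepted, so there are $O(1/\gamma)$ distinct states. Continue each state on later arrivals until the block expires. Also keep one forward run for the times $t\le W$.

At every time, one of these states is that of a run which has read exactly $A_t$. Theorem 1 and Lemma 1 give the approximation guarantee of Theorem 2 with $1/2$ in place of $\beta$. The proof of Theorem 3 then applies. ∎

## IV. OPTIMALITY AND THE VALUE OF β

**The Constant Is Optimal.** We turn any template into a hard stream. Hiding optimal elements among indistinguishable ones is a standard method [5], [12]. The coverage function used for the newer elements is adapted from [5].

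**Theorem 5.** *Let $d\ge2$ and $\delta,\varepsilon>0$. There are $\gamma,\sigma$, independent of $W$, for which every algorithm with expected ratio at least $\beta+\varepsilon$ at all times stores $\Omega(\sqrt W)$ elements.*

*Proof.* Choose a template of order $r$ with $P=\mathrm{opt}(\varphi)>0$ and $\mathrm{val}(\varphi)\le(\beta+\varepsilon/2)P$. Put $\varepsilon'=\varepsilon P/20$, and let $R$ and $h$ be large constants.

*The stream.* It begins with $\lfloor\sqrt W/2\rfloor$ blocks of *old* elements, each consisting of $h+1$ rounds. Then come $R$ rounds of *new* elements, numbered $R,R-1,\dots,1$. Every round has $\lfloor\sqrt W/(h+1)\rfloor$ elements. An old element costs $1/(h+1)$ in the first knapsack. A new element of round $w$ costs $2w/(R(R+1))$ in the second. All other costs are zero.

One uniformly random block is *special*. Each of its rounds, and each new round, contains one *hidden* element at an independent uniform position. All other elements are *ordinary*. We append worthless elements until the window begins exactly at the special block, and examine the output at that time.

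*The new elements.* Draw $\ell$ uniformly from $[R]$. The hidden element of round $w$ succeeds if $\ell=w$. If $\ell\le w$, each ordinary element of round $w$ succeeds independently with probability $1/w$. Let $\vartheta(S)$ be the probability that some new element of $S$ succeeds.

A set of ordinary elements from rounds numbered at least $w$ has the same failure probability for all $\ell\le w$. Therefore the hidden element and a further ordinary element of round $w$ have the same marginal value for $\vartheta$ on such a set.

Suppose a feasible set has $n_w$ ordinary elements from round $w$ and no hidden ones. Then $\sum wn_w\le R(R+1)/2$. Use the tangent bound $e^{-x}\ge y(1-\ln y-x)$ with $y=y_\ell=(\ell-1)/R$. It gives
$$1-\vartheta\ge\frac1R\sum_{\ell\ge2}\exp\Big(-\sum_{w\ge\ell}\frac{n_w}{w-1}\Big)\ge\frac1R\sum_{\ell\ge2}y_\ell(1-\ln y_\ell)-\frac{\sum wn_w}{2R^2}.$$
The right side is at least $\frac34-\frac14-o(1)$ as $R\to\infty$. So such a set has $\vartheta\le\frac12+\varepsilon'$.

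*The utility.* Suppose $S$ contains $i$ ordinary old elements from blocks up to and including the special one, $i'$ from later blocks, and $j$ hidden old elements. Let $T$ contain $a$ with probability $(j-1)_+/h$ and $b$ with probability $\vartheta(S)$. With all random choices independent, define
$$\Phi(S)=\mathbb E\,\varphi\big(\mathrm{Bin}(i,r/h),\mathrm{Bin}(i',r/h),T\big).$$
Put $\bar g(i)=\mathbb E\,g(\mathrm{Bin}(i,r/h))$, $\Delta(i)=\bar g(i+1)-\bar g(i)$ and $\rho(x)=\varepsilon'\ln(1+x/h)$. The utility is
$$f(S)=\min\big\{1,\ \Phi(S)+\mathbf 1[j\ge1]\Delta(i)+\rho(i+i'+j)\big\}.$$

We check that $f$ is monotone and submodular. Sets with at least $he^{1/\varepsilon'}$ old elements have value $1$. So it suffices to check the first and second differences of the untruncated expression at smaller sets.

For fixed $j$, the function $\Phi$ is monotone and submodular, because each element other than the hidden old ones activates a random set of template points. The first and second differences of $\Delta$ are $O(h^{-2})$ and $O(h^{-3})$. In the relevant range, those of $\rho$ are $\Omega(h^{-1})$ and $-\Omega(h^{-2})$, so they dominate for large $h$.

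Apart from the concave term $\rho$, the first hidden old element has marginal value $\Delta(i)$. Every later one has marginal value $\frac1h\mathbb E\,\varphi(a\mid\cdot)$, which is at most $\Delta(i)$ by submodularity and (2). Both quantities are nonnegative and do not increase when other elements are added. This completes the check.

The hidden elements together are feasible and have value at least $P$. The costs and singleton values do not depend on $W$.

*Indistinguishability.* Fix the algorithm's random bits, and suppose it stores at most $\mu$ elements. Consider a reference run on the old elements with the oracle $\min\{1,\bar g(|S|)+\rho(|S|)\}$. This run is independent of all hidden choices. With probability $1-O(\mu/\sqrt W)$, it holds no hidden element at the end of that element's round, and holds no element of the special block after the last block.

By (1), the reference oracle is correct on sets of old elements with $j=0$. It is also correct when $j=1$ and $i'=0$. On the above event, the real run therefore coincides with the reference run.

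For each choice of special block, continue the reference run while treating every new element as ordinary. With probability $1-O(\mu/\sqrt W)$, no hidden new element survives its round. By the equality of marginal values noted above, the two runs again coincide.

On these events, the output consists of at most $h+1$ old elements from blocks after the special one, ordinary new elements, and worthless elements. By Jensen's inequality, its value is at most
$$(1+1/h)\,\mathrm{val}(\varphi)+\varepsilon'+\rho(h+1)\le\mathrm{val}(\varphi)+4\varepsilon'.$$
If $\mu/\sqrt W$ is a sufficiently small constant, the expected value is at most $\mathrm{val}(\varphi)+5\varepsilon'<(\beta+\varepsilon)P$. Some fixed instance is therefore hard. ∎

**The Exponent Is Optimal.** The next bound is in the spirit of [7], which corresponds to $k=2$. It uses zero costs, which is consistent with Theorem 3(b).

**Theorem 6.** *Let $d\ge2$, suppose $1/\delta$ is not an integer, and put $k=\lceil1/\delta\rceil$. Every algorithm with expected ratio at least $4d^{-1/k}$ stores $\Omega(W)$ elements, even when $\sigma=1$ and $\gamma=1/(2k)$.*

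*Proof.* Let $n\ge k$ be maximal with $2\binom nk\le d$. The stream has $n$ rounds of $m=\lfloor W/n\rfloor$ elements, labelled $0,\dots,m-1$ in each round. The value of a set is the number of rounds that it meets. Each round $i$ has an independent uniform hidden label $o_i$.

Every $k$-set $E\subseteq[n]$ has two knapsacks. In them, the element of round $i\in E$ with label $\ell$ costs $\frac1k+\nu x$ and $\frac1k-\nu x$, where
$$x=\ell m^i\quad\text{if }i<\max E,\qquad x=-\sum_{j\in E\setminus\{i\}}o_jm^j\quad\text{if }i=\max E.$$
Elements of other rounds cost zero there. Since $\delta>1/k$, a small $\nu>0$ keeps the nonzero costs in $[\frac1{2k},\delta]$. The hidden elements form a feasible set of value $n$.

Suppose a feasible set meets all rounds of $E$. Adding the two constraints shows that it has exactly one element in each of these rounds. The corresponding numbers $x$ must then sum to zero. By uniqueness of base-$m$ expansions, the first $k-1$ of these elements are hidden.

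The input up to the end of round $i$ is independent of $o_i$. So an algorithm storing $\mu$ elements retains some hidden element with probability at most $n\mu/m$. Its expected ratio is at most $(k-1)/n+n\mu/m$. Finally, $(e(n+1)/k)^k\ge\binom{n+1}k>d/2$, which gives
$$\frac{k-1}n\le\frac k{n+1}<e\sqrt2\,d^{-1/k}<3.9\,d^{-1/k}.\qquad∎$$

**The Value of the Constant.** It remains to locate $\beta$.

**Theorem 7.** $0.465\le\beta<0.48$.

*Proof of the lower bound.* Take a template of order $r$ and put $P=\mathrm{opt}(\varphi)$. Using independent Poisson variables, define the smooth functions
$$G(s)=\mathbb E\,g(\mathrm{Poi}(rs)),\qquad H(s,t)=\mathbb E\,\varphi(\mathrm{Poi}(rs),\mathrm{Poi}(rt),\{b\}),\qquad p=G'.$$
Both $G$ and $H$ are nondecreasing and concave in each variable. Monotonicity, submodularity, (1) and (2) give
$$H(s,t)\ge G(s+t),\qquad \partial_sH(s,t)\le p(s+t),\qquad H(s,t)\ge P-p(s).\tag{6}$$
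By Jensen's inequality, $G(1)+H(0,1)\le2\,\mathrm{val}(\varphi)$. It therefore suffices to show that $93P\le100\,(G(1)+H(0,1))$.

Let $s_0=293/428$. For $0\le s\le s_0$, put $w_1=58.6-85.6s$, $w_2=41.4-21.4s$, and
$$\Psi(s)=w_1H(s,1-s)+w_2H(s,1+4s).$$
The weights are nonnegative. They satisfy $w_1+w_2=100-107s$ and $w_1(1-s)+w_2(1+4s)=100$.

For $s>0$, let $I+mt$ be the line that agrees with $H(s,t)$ at $t=1-s$ and $t=1+4s$. Concavity gives $\partial_tH(s,1-s)\ge m\ge\partial_tH(s,1+4s)$ and $I\ge H(s,0)\ge P-p(s)$. When we differentiate $\Psi$ and use these bounds, the terms in $m$ cancel:
$$\Psi'(s)\le w_1p(1)+w_2p(1+5s)-107\,(P-p(s)).\tag{7}$$
Moreover, $\Psi(0)=100H(0,1)$ and $\Psi(s_0)=26.75H(s_0,t_0)$, where $t_0=400/107$.

Since $7.05\cdot4.75+7\cdot9.45<100=26.75\,t_0$, concavity and monotonicity in $t$ give
$$26.75H(\tfrac34,t_0)\ge12.7H(\tfrac34,0)+7.05H(\tfrac34,4.75)+7H(\tfrac34,9.45).$$
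Let $s_1=85.95/107$. Then $107(s_1-s_0)=12.7$ and $(s_0+s_1)/2<3/4$. Concavity in $s$ and (6) bound the four terms:
$$\begin{aligned}
H(\tfrac34,t_0)&\le H(s_0,t_0)+G(\tfrac34+t_0)-G(s_0+t_0),\\
12.7H(\tfrac34,0)&\ge12.7P-107\,(G(s_1)-G(s_0)),\\
H(\tfrac34,4.75)&\ge P-p(5.45)-G(10.2)+G(5.5),\\
H(\tfrac34,9.45)&\ge G(10.2).
\end{aligned}$$
Integrating (7) and combining these inequalities gives $93P\le100H(0,1)+E-7G(10.2)$, where
$$\begin{aligned}
E={}&107G(s_1)+\int_0^{s_0}\big(w_1p(1)+w_2p(1+5s)\big)\,ds\\
&+26.75\big(G(\tfrac34+t_0)-G(s_0+t_0)\big)+7.05\big(p(5.45)+G(10.2)-G(5.5)\big).
\end{aligned}$$

It remains to show that $E\le100G(1)+7G(10.2)$. Both sides are linear in the nonnegative nonincreasing function $p$, so it suffices to check $p=\mathbf 1_{[0,x)}$. The second row below uses $6.4s-10.7s^2<0.96$. For $x\ge1+5s_0$ both sides are piecewise linear, so their breakpoints suffice.

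| $x$ | $E$ is at most | $100G(1)+7G(10.2)$ is at least |
|---|---|---|
| $x\le1$ | $107x$ | $107x$ |
| $1+5s$, with $0<s\le s_0$ | $106.01+41.4s-10.7s^2$ | $107+35s$ |
| $\frac34+t_0$ | $131.09$ | $131.41$ |
| $5.45\le x\le5.5$ | $138.14$ | $138.15$ |
| $x\ge10.2$ | $171.28$ | $171.4$ |

Hence $\beta\ge93/200$. ∎

*Proof of the upper bound.* We use quadratic pieces modelled on the two-player instance of [5]. For $C\ge A\ge0$, let
$$Q_{C,A}(s,t)=\big((C-s-t)_+^2-(A-t)_+^2\big)_+.$$
Then $-\partial_sQ_{C,A}=2(C-s-t)_+\mathbf 1[s<C-A]$ and $-\partial_tQ_{C,A}=2(C-s-\max\{t,A\})_+$. Both are nonincreasing in $s$ and $t$, and both lie in $[0,2(C-s-t)_+]$.

Let $\chi(x)=(2.2925-6.55x+4.25x^2)_+$ on $[0,0.9]$, and let $\chi(x)=0$ afterwards. This function is nonincreasing. Put $z(x)=\int_x^\infty\chi$, so that $z(0)<0.507$. Define
$$\begin{aligned}
u(x)&=(7.5-x)_+^2+3.25(1-x)_+^2+z(x),\\
u_a(s,t)&=Q_{7.5,4.6}(t,s)+3.25\,Q_{1,0.9}(t,s)+z(s+t),\\
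u_b(s,t)&=Q_{7.5,5.7}(s,t).
\end{aligned}$$
For $T=\emptyset,\{a\},\{b\},\{a,b\}$, let $\Phi(s,t,T)$ be $u(0)$ minus $u(s+t)$, $u_a$, $u_b$ and $0$, respectively.

The derivative formulas and $0\le u_a,u_b\le u(s+t)$ give every monotonicity and diminishing-returns condition except the one for the pair $a,b$. That condition is $u(s+t)-u_a\ge u_b$, or
$$\min\{(7.5-s-t)_+^2,(4.6-s)_+^2\}+3.25\min\{(1-s-t)_+^2,(0.9-s)_+^2\}\ge u_b.$$
It is clear if $u_b=0$ or if the first minimum equals its first term. Otherwise $s<1.8$ and $t<2.9$, and
$$(4.6-s)^2-u_b=\ell-2.6,\qquad\text{where }\ell=5.8s+3.6t-2st.$$
We use the inequality $3.25y_+^2\ge my-m^2/13$, valid for $m\ge0$.

- Since $\ell\ge5.8s$, taking $m=5.8$ gives $\ell+3.25(0.9-s)_+^2>2.63$.
- If $t\le1$, then $\ell\ge3.6(s+t)$, and taking $m=3.6$ gives $\ell+3.25(1-s-t)_+^2>2.603$. If $t>1$, then already $\ell\ge3.6$.

So the condition holds. Next we claim that
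$$\Phi(s,0,\{a\})-\Phi(s,0,\emptyset)=(4.6-s)_+^2+3.25(0.9-s)_+^2\le-u'(s).$$
On $[0,0.9]$ this follows from the definition of $\chi$. On $[0.9,4.6]$ the left side is convex and the right side is piecewise linear, so it follows by checking $s=0.9$, $1$ and $4.6$. Beyond $4.6$ the left side vanishes.

The function $-u'$ is Lipschitz and is at least $5$ on $[0,5]$. Hence $\Phi(i/n,j/n,T)/u(0)$ is a template of some order $r=n+O(1)$. We have $u(0)=59.5+z(0)$, $u(1)=42.25$ and $u_b(0,1)=20.16$. As $n\to\infty$, the ratio of this template tends to
$$\frac{2u(0)-u(1)-u_b(0,1)}{2u(0)}=\frac{56.59+2z(0)}{119+2z(0)}<0.48.\qquad∎$$

## V. CONCLUSION

For fixed $d$ and $\delta$, we replaced the sliding-window guarantee $\frac{1-\delta}{1+d}$ by $\beta(1-\delta)d^{-\delta}-\varepsilon$, using memory independent of the window length. In the element-storage model, for every $d\ge2$, the best ratio with $o(\sqrt W)$ memory tends to the same constant $\beta\in[0.465,0.48)$ as $\delta\to0$. We have not found a closed form for $\beta$, nor shown that it is optimal for $d=1$. It also remains open whether these ratios can be attained with constants small enough for practice.
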